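# The Infeasible Central Path of a Geometric Program without Bounded Subconsistency

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kortanek, Xu and Ye proved that their infeasible central path yields optimal subfeasible solutions of a posynomial geometric program and its dual under a hypothesis called bounded subconsistency. We show that this hypothesis holds exactly when both programs have optimal solutions, and we remove it. Whenever the dual is consistent with finite value, both objective values converge to that value along the path, even if the primal is inconsistent.

More generally, suppose that the dual is consistent and the primal is subconsistent, and let $\theta\downarrow0$ be the path parameter. The logarithms of the primal variables stay bounded if the primal has an optimal solution, and otherwise their norm has exact order $\ln(1/\theta)$. The order of the computable duality gap shows whether the dual value is attained, finite but unattained, or infinite.

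We also give an infeasible-start Newton algorithm that follows the path. It converges linearly, at a rate depending on the instance, whenever the dual has an optimal solution. For linearly constrained interior-differentiable convex programs of finite value, we give a necessary and sufficient condition for the path to reach the optimal value.

**Key words:** Geometric programming, infeasible central path, subfeasible solutions, duality states, Newton's method.

## 1 Introduction

The primal posynomial geometric program is

$$
(GP)\qquad \text{minimize } g_0(t)\quad\text{subject to}\quad g_k(t)\le1,\ \ k=1,\dots,p,\qquad t\in R^m_{++},
$$

where $g_k(t)=\sum_{[k]}c_it_1^{a_{i1}}\cdots t_m^{a_{im}}$. The blocks $[0],\dots,[p]$ partition the $n$ terms, the $c_i$ are positive, and the exponent vectors $a_i\in R^m$ are arbitrary. The dual program $(GD)$ of Duffin, Peterson and Zener [4] has linear constraints.

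Either program may fail to attain its value. Moreover, $(GP)$ may be inconsistent and yet *subconsistent*, meaning that its constraints can be met to any positive tolerance. Gochet, Kortanek and Smeers [5] classified the duality states that can occur.

Kortanek, Xu and Ye [10] approach both programs through one infeasible central path, with parameter $\theta\in(0,1]$. Their Propositions 3 and 4 show that the duality gap $\Gamma$ on this path tends to zero and that the path yields optimal subfeasible solutions. They assume *bounded subconsistency*: some bounded sequence drives all the Karush–Kuhn–Tucker residuals to zero. We shall see that this forces both programs to have optimal solutions. In particular, it excludes every inconsistent primal program.

Later work treats neighboring questions.

- The homogeneous model of Andersen and Ye [1] and the method of Karimi and Tunçel [9] find solutions when a primal–dual optimal pair exists, and they detect strong infeasibility. Haeser, Hinder and Ye [6] show how boundedness of multipliers depends on reducing infeasibility and complementarity at the same rate.
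- For asymptotically feasible semidefinite pairs, Tsuchiya, Lourenço, Muramatsu and Okuno [18] prove that the modified objective values of infeasible methods converge to some number between the primal and dual values. Sremac, Woerdeman and Wolkowicz [15] relate the speed of such a path to the singularity degree, for a nonempty bounded solution set.
- Nguyen [12] derives escape rates for minimizers under a tilted objective from an assumed expansion at infinity.
- For *unconstrained* geometric programs, Straszak and Vishnoi [16] and Bürgisser, Li, Nieuwboer and Walter [2] prove that approximate minimizers of logarithmic size exist. The algorithms of [2] require either an attained minimum or a known lower bound on a condition measure.

To our knowledge, none of these results determines the limit of the path of [10] in general. The obstacle is that the path perturbs both programs at once, while for inconsistent $(GP)$ and finite dual value the underlying Lagrangian duality gap is infinite.

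We show that the path exists on all of $(0,1]$ exactly when $(GD)$ is consistent and $(GP)$ is subconsistent. Its behavior is then as follows, where $x$ is the dual variable, $L=\ln(1/\theta)$, and $\asymp$ denotes exact order.

| State | Size of $x$ | Size of $\ln t$ | $-\Gamma$ |
|---|---|---|---|
| Both programs have optimal solutions | bounded | bounded | $O(\theta)$ |
| Only $(GD)$ has one | bounded | $\asymp L$ | $\sigma\theta L+O(\theta)$, $\sigma>0$ |
| Dual value finite, unattained | $\asymp\theta^{\alpha-1}$ | bounded if $(GP)$ has an optimal solution, otherwise $\asymp L$ | $\asymp\theta^\alpha$ |
| Dual value infinite | $\asymp1/\theta$ | $\asymp L$ | tends to $\kappa>0$ |

Here $\sigma$ and $\kappa$ are values of linear programs, and $\alpha=2^{-d}$ with $1\le d\le\min\{m,p\}$. In every row both objective values tend to the dual value. The sharp estimates for the first two rows also give a linearly convergent algorithm that needs no feasible point and no condition measure as input.

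Section 2 introduces the dual program and the path. Section 3 treats general convex objectives, and Section 4 prepares the estimates we need on posynomial inequalities. The main theorem is in Section 5 and the algorithm is in Section 6. Sections 7 and 8 give examples and closing comments.

## 2 The dual program and the infeasible central path

Put $v=\ln t$ and $u_i(v)=\ln c_i+a_i^Tv$. We regard $g_k=\sum_{[k]}\exp u_i$ as a function of $v$ and write $G_k=\ln g_k$. We assume that the $a_i$ span $R^m$; otherwise $v$ should be replaced throughout by its projection on their span. Let

$$K(\varepsilon)=\{v:\ G_k(v)\le\varepsilon,\ k=1,\dots,p\}.$$

Program $(GP)$ is subconsistent if $K(\varepsilon)\ne\emptyset$ for all $\varepsilon>0$. The logarithm of its subvalue is then

$$V=\lim_{\varepsilon\downarrow0}\ \inf_{K(\varepsilon)}G_0 .$$

For $x\in R^n_+$ let $\lambda_k=\sum_{[k]}x_i$ and $\pi_i=x_i/\lambda_k$ for $i\in[k]$, $k=0,\dots,p$. With terms of weight zero omitted, define

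$$F(x)=\sum_ix_i\ln(\pi_i/c_i)+\lambda_0\ln\lambda_0,\qquad Ax=\Big(\lambda_0,\ \sum_ix_ia_i\Big),\qquad b=(1,0).$$

The function $F$ is convex and continuous on $R^n_+$. The dual program is

$$(GD)\qquad V_{GD}=\sup\{\exp(-F(x)):\ Ax=b,\ x\ge0\}.$$

**Theorem 1** (Duffin, Peterson and Zener [4, p. 166]) *Program $(GP)$ is subconsistent with $V$ finite if and only if $(GD)$ is consistent with $V_{GD}$ finite. In that case $V=\ln V_{GD}$.*

Our hypothesis will be

**(H)** $(GD)$ is consistent and $(GP)$ is subconsistent.

By Theorem 1, (H) follows from the standing assumption of [10] that $(GD)$ is consistent with finite value.

**Definition 1** Let $e$ be the vector of ones and $X=\mathrm{diag}(x)$. Fix $\mu^0>0$ with $q^0:=\mu^0e-\nabla F(e)>0$, and put $b_\theta=(1-\theta)b+\theta Ae$. The *infeasible central path* of [10] consists of the solutions of

$$Ax=b_\theta,\qquad A^Ty+z-\nabla F(x)=\theta q^0,\qquad Xz=\theta\mu^0e,\qquad x>0. \tag{1}$$

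Fix $\rho\ge2\max_i\{n\mu^0,q^0_i,1/q^0_i\}$. The neighborhood $\mathcal N(\theta)$ consists of all $(x,y,z)$ such that $x>0$, $z\ge0$, $Ax=b_\theta$, $x^Tz\le\rho\theta$, and

$$A^Ty+z-\nabla F(x)=\theta q\quad\text{for some } q\text{ with } e/\rho\le q\le\rho e .$$

We write $y=(y_1,v)$, so that the recovered primal point is $t=\exp v$. The *subfeasible duality gap* is $\Gamma=x^T\nabla F(x)-b^Ty$.

The neighborhood contains the path point and places no lower bound on the products $x_iz_i$.

Below, $C$ and $c$ denote positive constants that may change from line to line. They may depend on the program, $\mu^0$ and $\rho$, but not on $\theta$, $\varepsilon$ or the point of $\mathcal N(\theta)$. The same applies to $O(\cdot)$, and $P\asymp Q$ means $cQ\le P\le CQ$.

Let $n_0$ be the number of terms in $g_0$. If $Ax=b_\theta$, then $\lambda_0=1-\theta+\theta n_0$, and for all $v,w$,

$$\sum_ix_i\,(u_i(w)-u_i(v))=\theta\sum_i(u_i(w)-u_i(v)). \tag{2}$$

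Define

$$\Psi(w)=n_0G_0(w)-\sum_iu_i(w),\qquad \Phi_\theta(w)=(1-\theta)G_0(w)+\theta\Psi(w).$$

We use the arithmetic–geometric mean inequality in the form

$$\sum_{[k]}x_i(s_i-\ln\pi_i)\le\lambda_k\ln\sum_{[k]}\exp s_i . \tag{3}$$

**Lemma 1** *(a) Let $0\le\theta\le1$, $x\ge0$ and $Ax=b_\theta$. Suppose that $w$ and $\varepsilon_i\ge0$ satisfy $\sum_{[k]}\exp(u_i(w)-\varepsilon_i)\le1$ for $k=1,\dots,p$. Then*

$$-F(x)\le\Phi_\theta(w)+\sum_i\varepsilon_ix_i+C\theta. \tag{4}$$

*(b) Let $(x,y,z)\in\mathcal N(\theta)$. Put $\tau_0=1-y_1+\ln\lambda_0$ and $\tau_k=0$ for $k\ge1$. Then*

$$\ln\pi_i=u_i(v)-\tau_k+z_i-\theta q_i,\qquad i\in[k]. \tag{5}$$

*The hypothesis of (a) holds with $w=v$ and $\varepsilon_i=\theta q_i$, so $v\in K(\rho\theta)$. Moreover $\tau_0=G_0(v)+O(\theta)$, and*

$$-F(x)=\Phi_\theta(v)+\theta q^Tx+O(\theta),\qquad \Gamma=F(x)+G_0(v)+O(\theta). \tag{6}$$

**Proof** Since $\sum x_ia_i=\theta\sum a_i$ and $\lambda_0=1+O(\theta)$, we have

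$$\sum_ix_i(u_i(w)-\ln\pi_i)=-F(x)+\theta\sum_iu_i(w)+O(\theta), \tag{7}$$

with a remainder independent of $x$ and $w$. By (3), the left side is at most $\lambda_0G_0(w)+\sum\varepsilon_ix_i$. This proves (a).

Equation (5) is the gradient equation of Definition 1 written in coordinates. For $k\ge1$ it gives

$$\sum_{[k]}\exp(u_i(v)-\theta q_i)=\sum_{[k]}\pi_i\exp(-z_i)\le1.$$

For $k=0$ it gives $G_0(v)-\tau_0=\ln\sum_{[0]}\pi_i\exp(\theta q_i-z_i)$. By Jensen's inequality this lies between $-x^Tz/\lambda_0$ and $\rho\theta$.

For $w=v$, the left side of (7) equals $\lambda_0\tau_0-x^Tz+\theta q^Tx$, which gives the first part of (6). The second part follows from $x^T\nabla F(x)=F(x)+\lambda_0$ and $b^Ty=y_1$. Q.E.D.

**Proposition 1** *Under (H), system (1) has a unique solution for every $\theta\in(0,1]$. Conversely, if $\mathcal N(\theta)\neq\emptyset$ for arbitrarily small $\theta$, then (H) holds.*

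**Proof** Let $\hat x$ be feasible for $(GD)$. The set $\{x>0:Ax=b_\theta\}$ contains $(1-\theta)\hat x+\theta e$. On this set, (4) with a fixed $w\in K(\theta/(2\rho))$ bounds $F(x)+\theta(q^0)^Tx$ below by $\theta\|x\|_1/(2\rho)$ minus a constant. Hence the strictly convex function

$$\varphi_\theta(x)=\frac{F(x)+\theta(q^0)^Tx}{\theta\mu^0}-\sum_i\ln x_i \tag{8}$$

has a unique minimizer there, and (1) is its optimality system. The multiplier is unique, because $A^Ty=0$ implies $y_1=\hat x^TA^Ty=0$ and then $v=0$.

Conversely, Lemma 1(b) gives subconsistency of $(GP)$, and $b=\lim b_\theta$ lies in the closed cone $AR^n_+$. Q.E.D.

## 3 The path in linearly constrained convex programming

In this section only, $A$ and $b$ are arbitrary, and $F$ is replaced by a function $f$ that is convex and continuous on $R^n_+$ and continuously differentiable on $R^n_{++}$. Assume that

$$V_P=\inf\{f(x):Ax=b,\ x\ge0\}$$

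is finite. The path (1) then exists [10, Proposition 1]. With $q=q^0$ and $r=b-Ae$, its gap is

$$\Gamma=\theta\,(n\mu^0-q^Tx-r^Ty). \tag{9}$$

Define

$$W_\varepsilon(y)=\inf_{x'\ge0}\{f(x')+\varepsilon q^Tx'-y^T(Ax'-b)\},$$

so that $W_0$ is the Lagrangian dual function.

**Proposition 2** *We have $f(x(\theta))\to V_P$ if and only if there are vectors $y^\varepsilon$ with*

$$\liminf_{\varepsilon\downarrow0}W_\varepsilon(y^\varepsilon)\ge V_P\qquad\text{and}\qquad\varepsilon\,r^Ty^\varepsilon\to0. \tag{10}$$

*In that case $\Gamma\to0$. Condition (10) holds whenever $\sup W_0=V_P$, whether or not either value is attained.*

**Proof** The path point $x$ minimizes $f(x')+(\theta q-z-A^Ty)^Tx'$ over $x'\ge0$, since the gradient vanishes at $x$. As $z^Tx'\ge0$,

$$f(x)+\theta q^Tx+\theta r^Ty-n\mu^0\theta\le W_\theta(y). \tag{11}$$

Test $W_\theta(y)$ at $x'=(1-s\theta)\hat x+s\theta e$, where $\hat x$ is any feasible point and $s\in\{0,1,2\}$. This yields

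$$\limsup_{\theta\downarrow0}\,[f(x)+\theta q^Tx+(1-s)\theta r^Ty]\le V_P. \tag{12}$$

Suppose that $f(x)\to V_P$. The case $s=1$ gives $\theta q^Tx\to0$, and the cases $s=0,2$ give $\theta r^Ty\to0$. Thus $\Gamma\to0$ by (9), and $y^\varepsilon=y(\varepsilon)$ satisfies (10) by (11).

Conversely, assume (10). Testing $W_{\theta/2}(y^{\theta/2})$ at $x$ gives $\liminf[f(x)+\theta q^Tx/2]\ge V_P$. Together with (12) for $s=1$, this gives $\theta q^Tx\to0$ and $f(x)\to V_P$.

For the last assertion, note that $W_\varepsilon\ge W_0$. Let $y^\varepsilon$ run through a maximizing sequence of $W_0$ so slowly that $\varepsilon\|y^\varepsilon\|\to0$. Q.E.D.

**Remark 1** The path can miss $V_P$. Take the classical gap example $f(x)=\exp(-\sqrt{x_1x_2})$ with constraint $x_1=0$ [13, Section 30], for which $V_P=1$. On the path $x_1=\theta$, and $s=\theta x_2$ minimizes $\exp(-\sqrt s)+q_2s-\theta\mu^0\ln s$. So $s$ is at least the minimizer $s^*>0$ of the first two terms, and $f(x(\theta))\le\exp(-\sqrt{s^*})<1$.

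For $f=F$, inequality (3) is sharp and homogeneous in $x$, so $W_0(y)=-\infty$ as soon as $G_k(v)>0$ for some $k\ge1$. An inconsistent $(GP)$ therefore has $W_0\equiv-\infty$. Convergence in that case must come from the special structure of posynomials.

## 4 Subfeasible solutions of posynomial inequalities

This section supplies comparison points for the main proof. It combines the deletion of terms from degenerate programs [4, Chapter VI] with the exponent-halving recursion of Wang and Pang [19] and Sturm [17]. Yi, Li and Pong [21] recently obtained Hölder error bounds of this kind for a wider class of consistent convex systems. We need estimates in both directions for systems that may be inconsistent, so we give a full proof.

We use Hoffman's theorem [8]: the distance from a point to a nonempty polyhedron is at most a constant times its largest constraint violation, where the constant does not depend on the right-hand side.

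Consider a system $g_k(v)\le1$, $k\in\mathcal K$, such that

$$S(\varepsilon)=\{v:\ G_k(v)\le\varepsilon,\ k\in\mathcal K\}$$

is nonempty for every $\varepsilon>0$. In this section, only the terms of this system are considered.

Let $D$ be the set of terms $i$ for which some $h$ has $a_i^Th<0$ and $a_j^Th\le0$ for all terms $j$. Let $R$ be the set of remaining terms. Adding and scaling such vectors gives $h^0$ with $a_i^Th^0\le-1$ on $D$ and $a_i^Th^0=0$ on $R$. Write $\bar g_k=\sum_{[k]\cap R}\exp u_i$, and let $\bar v$ be the projection of $v$ on the span of $\{a_i:i\in R\}$.

**Lemma 2** *There are a point $v^*$, a set $J\subseteq\mathcal K$ and exponents $\alpha_k$ with the following properties. For $k\notin J$, $\alpha_k=0$. For $k\in J$, $\alpha_k=2^{-j}$ for an integer $j$, depending on $k$, with $0\le j\le\min\{m,|\mathcal K|-1\}$. Put $\beta_i=\alpha_k$ on $D\cap[k]$, put $\beta_i=0$ on $R$, and let*

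$$H=\{h:\ a_i^Th\le-\beta_i\text{ for all terms }i\},$$

*which contains $h^0$. Then, for small $\varepsilon$:*

*(a) $\bar g_k(v^*)=1$ for $k\in J$, and $\bar g_k(v^*)<1$ for $k\notin J$.*

*(b) Every $v\in S(\varepsilon)$ satisfies, for all $k$ and all terms $i$,*

$$\bar g_k(v)\ge1-C\varepsilon^{\alpha_k},\qquad a_i^Tv\le-\beta_i\ln(1/\varepsilon)+C.$$

*Also $u_i(v)=u_i(v^*)+O(\varepsilon^{\alpha_k/2})$ for $i\in R\cap[k]$. In particular, $\bar v$ is bounded.*

*(c) For each fixed $h\in H$ there are points $w_\varepsilon(h)=\ln(1/\varepsilon)\,h+O(1)$ with*

$$g_k(w_\varepsilon(h))\le1+\varepsilon-c\,\varepsilon^{\alpha_k},\qquad k\in\mathcal K.$$

**Proof** For $i\in R$, Farkas' lemma writes $-a_i$ as a nonnegative combination of the $a_j$. Every $u_j$ is bounded above on $S(1)$, so $u_i$ is bounded there. Hence $\bar v$ is bounded on $S(1)$, and a limit as $\varepsilon\downarrow0$ solves the system $\bar g_k\le1$. Let $J$ index the inequalities that are tight at every solution of this system. Averaging solutions gives a point $v^*$ satisfying (a).

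For $k\in J$ define the linear maps

$$\ell_k(\xi)=\sum_{[k]\cap R}\exp(u_i(v^*))\,a_i^T\xi,\qquad B_k\xi=\big(a_i^T\xi-\ell_k(\xi)\big)_{i\in[k]\cap R}.$$

The weights $\exp u_i(v^*)$ are positive and sum to one, and $B_k\xi$ has weighted mean zero. Since $\exp s-1-s\asymp s^2$ on bounded intervals, we have, on any bounded set of $\xi$,

$$c\|B_k\xi\|^2\le\ln\bar g_k(v^*+\xi)-\ell_k(\xi)\le C\|B_k\xi\|^2. \tag{13}$$

Start with $J_{-1}=\emptyset$ and define, for $j\ge0$,

$$E_j=\bigcap_{k\in J_{j-1}}\ker B_k,\qquad Q_j=\{\xi\in E_j:\ \ell_k(\xi)\le0,\ k\in J\},$$

$$J_j=\{k\in J:\ \ell_k=0\text{ on }Q_j\}.$$

Thus $E_0=R^m$, the $E_j$ decrease, and the $J_j$ increase. Choose $\xi_j\in Q_j$ with $\ell_k(\xi_j)\le-1$ for all $k\in J\setminus J_j$.

Suppose that $J_j=J_{j-1}\ne J$. By (13), a small step from $v^*$ along $\xi_j$ preserves all the inequalities $\bar g_k\le1$ and makes those in $J\setminus J_j$ strict. This contradicts the definition of $J$. So the $J_j$ increase strictly until they reach $J$, first at an index $j^*\ge0$. The $E_j$ decrease strictly up to this index, since $E_j$ determines $J_j$. Hence $j^*\le\min\{m,|\mathcal K|-1\}$ if $J\neq\emptyset$. Set $\alpha_k=2^{-j}$ for $k\in J_j\setminus J_{j-1}$.

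To prove (b), let $\xi=\bar v-v^*$. This vector is bounded, and $\ell_k(\xi)\le\varepsilon$ for $k\in J$ by (13). We claim that $\mathrm{dist}(\xi,E_j)=O(\varepsilon^{2^{-j}})$, which is trivial for $j=0$. If it holds for $j$, Hoffman's theorem gives the same bound for $\mathrm{dist}(\xi,Q_j)$. For $k\in J_j$ we obtain

$$|\ell_k(\xi)|=O(\varepsilon^{2^{-j}}),\qquad \|B_k\xi\|=O(\varepsilon^{2^{-j-1}}),$$

the second estimate by (13). This proves the claim for $j+1$.

The same two estimates give the assertions about $\bar g_k(v)$ and $u_i(v)$ for $k\in J$. For $k\notin J$ these assertions follow from boundedness of $\bar v$. Finally, a term in $D\cap[k]$ is at most $\exp\varepsilon-\bar g_k(v)\le C\varepsilon^{\alpha_k}$. This completes (b).

To prove (c), take $\xi=\gamma\sum_{j<j^*}\varepsilon^{2^{-j-1}}\xi_j$, with $\gamma>0$ to be chosen. Let $k\in J_j\setminus J_{j-1}$. Since $B_k\xi_l=0$ for $l>j$, we have $\|B_k\xi\|^2\le C\gamma^2\varepsilon^{\alpha_k}$. Also $\ell_k(\xi)\le0$, and $\ell_k(\xi)\le-\gamma\varepsilon^{\alpha_k}$ if $j\ge1$. For a small fixed $\gamma$, (13) gives

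$$\bar g_k(v^*+\xi)\le1+\varepsilon-c\,\varepsilon^{\alpha_k}.$$

This also holds for $k\notin J$, because $\xi\to0$. Now put

$$w_\varepsilon(h)=v^*+\xi+\ln(1/\varepsilon)h+Mh^0.$$

The last two summands do not change the terms in $R$. Each term in $D\cap[k]$ is at most $C\exp(-M)\varepsilon^{\alpha_k}$, so a large fixed $M$ proves (c). Q.E.D.

## 5 Recovering the primal solution and the duality state

Assume (H). We apply Lemma 2 twice.

First apply it to the constraints of $(GP)$, and call the resulting polyhedron $H_c$. Define

$$\kappa=\min_{h\in H_c}\ \max_{i\in[0]}a_i^Th .$$

If $\hat x$ is dual feasible and $h\in H_c$, then $0=\sum\hat x_ia_i^Th\le\max_{[0]}a_i^Th$. So this linear program has a solution, and $\kappa\ge0$.

By Lemma 2(b) and Hoffman's theorem, every point of $K(\varepsilon)$ is within $O(1)$ of $\ln(1/\varepsilon)H_c$. Lemma 2(c), applied to a minimizing $h$, gives points $w^c_\varepsilon\in K(\varepsilon)$ of norm $O(\ln(1/\varepsilon))$. Since $G_0(w)=\max_{[0]}a_i^Tw+O(1)$, we conclude that

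$$\inf_{K(\varepsilon)}G_0\ge\kappa\ln(1/\varepsilon)-C,\qquad G_0(w^c_\varepsilon)\le\kappa\ln(1/\varepsilon)+C. \tag{14}$$

Thus $V$ is finite if $\kappa=0$. If $\kappa>0$, then $V=\infty$, and $V_{GD}=\infty$ by Theorem 1.

Second, when $V$ is finite, apply Lemma 2 to the constraints together with $\exp(-V)g_0\le1$. This system is subconsistent by the definition of $V$. From now on, the notation of Section 4 refers to this enlarged system. Put

$$\alpha=\alpha_0,\qquad \sigma=\min_{h\in H}\Big(-\sum_ia_i^Th\Big),$$

and let $H^*$ be the set of minimizers. Note that $\sigma\ge0$, with equality exactly when $\beta=0$.

**Theorem 2** *Assume (H), and let $L=\ln(1/\theta)$. The following statements hold for all small $\theta$, uniformly over $(x,y,z)\in\mathcal N(\theta)$.*

*The point $v$ lies in $K(\rho\theta)$. If $(GP)$ has an optimal solution, then $\|v\|=O(1)$; otherwise $\|v\|\asymp L$. In addition:*

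**(I)** *If $(GD)$ has an optimal solution, then $\|x\|_1=O(1)$, $\mathrm{dist}(v,LH^*)=O(1)$, and*

$$G_0(v)=V+O(\theta),\qquad -F(x)=V+\sigma\theta L+O(\theta),\qquad -\Gamma=\sigma\theta L+O(\theta).$$

*Here $\sigma=0$ exactly when $(GP)$ has an optimal solution.*

**(II)** *If $V_{GD}$ is finite but unattained, then $\alpha=2^{-d}$ with $1\le d\le\min\{m,p\}$, and*

$$V-G_0(v)\ \asymp\ V+F(x)\ \asymp\ -\Gamma\ \asymp\ \theta\|x\|_1\ \asymp\ \theta^\alpha .$$

**(III)** *If $V_{GD}=\infty$, then $G_0(v)$ and $-F(x)$ are both $\kappa L+O(1)$ with $\kappa>0$, and $-\Gamma\asymp\theta\|x\|_1\asymp1$.*

*In particular, whenever $V_{GD}$ is finite, $x$ and $t=\exp v$ are optimal subfeasible solutions and $\Gamma\to0$.*

**Proof** By (4) and (6), every $w\in K(\theta/(2\rho))$ satisfies

$$\Phi_\theta(v)+\frac{\theta}{2\rho}\|x\|_1\le\Phi_\theta(w)+C\theta. \tag{15}$$

We shall also use $\Phi_\theta(w)=G_0(w)+O(\theta(1+\|w\|))$, which holds for all $w$.

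*Step 1: first bounds.* Since $v\in K(\rho\theta)$ and $u_i\le G_k$ on $[k]$, we have $\Psi(v)\ge-n\rho\theta$. Taking $w=w^c_{\theta/(2\rho)}$ in (15) gives

$$(1-\theta)G_0(v)+\frac\theta{2\rho}\|x\|_1\le\kappa L+C.$$

On the other hand, $G_0(v)\ge\kappa L-C$ by (14). Therefore

$$G_0(v)=\kappa L+O(1),\qquad\theta\|x\|_1=O(1). \tag{16}$$

*Step 2: logarithmic growth of $v$.* Consider the linear system in $w$,

$$u_i(w)-\tau_k\le\max\{u_i(v)-\tau_k,\,-2L\},\qquad i\in[k],\ k=0,\dots,p.$$

It is solved by $v$. Its right-hand sides are $O(L)$, because $u_i(v)-\tau_k\le\rho\theta$ by (5), and $\tau_0=O(L)$ by (16). Hoffman's theorem, applied at the origin, gives a solution with $\|w\|=O(L)$.

For each $i$, either $u_i(w)\le u_i(v)$ or $u_i(w)-\tau_k\le-2L$. In the second case, (5) and (16) give

$$x_i(u_i(w)-u_i(v))\le\lambda_k\pi_i\ln(\theta^2/\pi_i)+x_iz_i\le\lambda_k\theta^2+x_iz_i\le C\theta.$$

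Summing and using (2), we obtain $-\sum u_i(v)\le-\sum u_i(w)+C\le CL$. Each $u_i(v)$ is also at most $CL$. Hence every $u_i(v)$ is $O(L)$, and $\|v\|=O(L)$.

Now (6) becomes

$$-F(x)=G_0(v)+\theta q^Tx+O(\theta L),\qquad-\Gamma=\theta q^Tx+O(\theta L). \tag{17}$$

For $w$ and $\varepsilon_i$ as in Lemma 1(a), with $\|w\|=O(L)$, we also get

$$G_0(v)+\theta q^Tx\le G_0(w)+\sum_i\varepsilon_ix_i+O(\theta L). \tag{18}$$

*Step 3: the case $\kappa>0$.* Take $w=w^c_{s\theta}$ and $\varepsilon_i=s\theta$ in (18), with $s$ fixed. By (14),

$$s\theta\|x\|_1\ge\kappa\ln s-C-o(1),$$

where $C$ does not depend on $s$. A large $s$ gives $\theta\|x\|_1\ge c$. With (16) and (17), this proves (III). In this case $(GP)$ is inconsistent, and $\|v\|\ge cL$ because $G_0$ is Lipschitz.

*Step 4: preparation for finite $V$.* Dividing $g_0$ by $\exp V$ shifts $y_1$ and preserves $x,v,z,q$. It changes $F+V$ and $\Gamma$ only by $O(\theta)$. We may therefore assume that $V=0$.

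A point of $K(\varepsilon)$ either has $G_0>\varepsilon$ or lies in $S(\varepsilon)$. Also $\alpha>0$, since otherwise Lemma 2(c) would give $V<0$. So Lemma 2 gives

$$-C\varepsilon^\alpha\le\inf_{K(\varepsilon)}G_0\le G_0(w_\varepsilon(h^0))\le\varepsilon-c\,\varepsilon^\alpha. \tag{19}$$

Using $w_{\theta/(2\rho)}(h^0)$ in (18), we find

$$-C\theta^\alpha\le G_0(v)\le C\theta L,\qquad\theta\|x\|_1\le C(\theta^\alpha+\theta L). \tag{20}$$

In particular $v\in S(C\theta L)$, so $\bar v$ is bounded.

We need one more construction. For any point $w$ and $0<\eta<1$, set

$$w'=w+(1-\eta)(v^*-\bar w)+Mh^0 .$$

For $i\in R$ we have $u_i(w')=\eta u_i(w)+(1-\eta)u_i(v^*)$. For $i\in D$ we have $u_i(w')\le u_i(w)+\ln\eta$, once $M$ is large in terms of $\eta$ and a bound on $\|\bar w\|$. Convexity of the exponential gives

$$g_k(w')-1\le\eta\,(g_k(w)-1),\qquad k=0,\dots,p. \tag{21}$$

Taking $w$ feasible and letting $\eta\downarrow0$ recovers the classical fact that a consistent $(GP)$ has infimum $\exp V$. Thus $(GP)$ has an optimal solution exactly when $S(0)\ne\emptyset$.

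*Step 5: primal attainment.* Suppose that some $\beta_i>0$. Lemma 2(b) shows that $S(0)=\emptyset$. Applied with $\varepsilon=C\theta L$, it also shows that $\|v\|\ge cL$.

Suppose instead that $\beta=0$, so that no block in $J$ meets $D$. For large $M$, the point $v^\circ=v^*+Mh^0$ has $g_k=1$ for $k\in J$ and $g_k<1$ for $k\notin J$. It is optimal for $(GP)$.

By Lemma 2(b), $u_i(v)-u_i(v^\circ)\to0$ for all terms in the blocks of $J$. Project $v-v^\circ$ on the span of the exponent vectors of these terms, and add the result to $v^\circ$. We obtain $w=v^\circ+o(1)$ with $u_i(w)=u_i(v)$ on those blocks. For small $\theta$, $G_k(w)<0$ for all $k\notin J$. Since $0\in J$, relations (2), (5) and (3) give

$$\theta\sum_i(u_i(w)-u_i(v))\le\sum_{k\notin J}\lambda_kG_k(w)+x^Tz\le\rho\theta.$$

Hence $-\sum u_i(v)\le C$. Each $u_i(v)$ is bounded above, so $v$ is bounded. This proves the assertions about $\|v\|$ and about $\sigma=0$.

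*Step 6: the case $\alpha=1$.* We remove the logarithms from (20). Apply (21) to $w=v$ with $\eta=1/(4\rho^2)$, and call the resulting point $v'$. For $k\ge1$ we have $g_k(v)-1\le2\rho\theta$, so $v'\in K(\theta/(2\rho))$. By (20) and (21),

$$G_0(v')\le\eta\,(\exp G_0(v)-1)=\eta G_0(v)+O(\theta).$$

Although $v$ may be unbounded, $v'-v$ is bounded. Since $\Psi$ is Lipschitz, $\Psi(v')-\Psi(v)=O(1)$. Substituting $v'$ in (15) therefore gives

$$(1-\theta)(1-\eta)G_0(v)+\frac\theta{2\rho}\|x\|_1\le C\theta.$$

As $G_0(v)\ge-C\theta$, we obtain $G_0(v)=O(\theta)$ and $\|x\|_1=O(1)$.

Next use $w_{\theta/(2\rho)}(h)$ in (15), with a fixed $h\in H^*$. This gives $-\sum a_i^Tv\le\sigma L+C$. Since $v\in S(C\theta)$, Lemma 2(b) also gives $a_i^Tv\le-\beta_iL+C$. Thus $v$ violates the inequalities defining $LH^*$ by at most a constant, and Hoffman's theorem yields $\mathrm{dist}(v,LH^*)=O(1)$.

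It follows that $\Psi(v)=\sigma L+O(1)$, and (6) gives the remaining estimates of (I). Any limit point of $x(\theta)$ is then optimal for $(GD)$.

Conversely, suppose that $x^*$ is optimal for $(GD)$. Inequality (4) with $\theta=0$ gives $G_0\ge-\varepsilon\|x^*\|_1$ on $K(\varepsilon)$. By (19), this forces $\alpha=1$. So case (I) is exactly the case $\alpha=1$.

*Step 7: the case $\alpha<1$.* Here $\theta L=o(\theta^\alpha)$. By (17) and (20), all the quantities in (II) are $O(\theta^\alpha)$. For fixed $s>0$, use $w_{s\theta}(h^0)$ in (18) to get

$$G_0(v)+\theta q^Tx\le-c\,s^\alpha\theta^\alpha+s\theta\|x\|_1+o(\theta^\alpha),$$

with $c$ independent of $s$.

The left side is at least $-C\theta^\alpha$, so a large $s$ gives $\theta\|x\|_1\ge c\theta^\alpha$. On the other hand, $s\theta\|x\|_1\le Cs\theta^\alpha$ and $\alpha<1$, so a small $s$ makes the right side at most a negative constant times $\theta^\alpha$. By (17), this gives $F(x)\ge c\theta^\alpha$. The lower bounds for $-\Gamma$ and $-G_0(v)$ now follow from (17). Q.E.D.

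On the path itself, the estimates can be strengthened to limits.

**Corollary 1** *Assume (H). Along the path (1), as $\theta\downarrow0$:*

*(a) If $(GD)$ has an optimal solution, then $x(\theta)$ converges to one. If $(GP)$ has an optimal solution, then $t(\theta)$ converges to one.*

*(b) The vector $v(\theta)/L$ converges, and its limit lies in $H^*$ in case (I).*

*(c) $\Gamma\to-\kappa$.*

*(d) In case (II),*

$$\frac{V-G_0(v)}{-\Gamma}\to2^d,\qquad\frac{V+F(x)}{-\Gamma}\to2^d-1 .$$

**Proof** The path is definable in the real exponential field, which is o-minimal by Wilkie's theorem [20]. Every bounded definable function of $\theta$ therefore has a limit at $0$ [3, Chapter 3]. With Theorem 2, this proves (a) and (b). It remains to treat (d), and (c) in case (III).

By Lemma 1(b), we may take $w=v(s\theta)$ and $\varepsilon_i=s\theta q^0_i$ in (18), for any fixed $s>0$. Hence

$$G_0(v(\theta))-G_0(v(s\theta))\le(s-1)\,\theta(q^0)^Tx(\theta)+O(\theta L). \tag{22}$$

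In case (II), let $P$ and $Q$ be the positive limits of $(V-G_0(v))/\theta^\alpha$ and $\theta^{1-\alpha}(q^0)^Tx$. Then (22) gives $P(s^\alpha-1)\le Q(s-1)$ for all $s>0$. Equality holds at $s=1$, so the derivatives agree there and $Q=\alpha P$. Now (17) gives (d).

In case (III), $G_0(v)-\kappa L$ converges. With $Q=\lim\theta(q^0)^Tx$, (22) gives $\kappa\ln s\le Q(s-1)$. Thus $Q=\kappa$, and (17) gives (c). Q.E.D.

**Corollary 2** *Suppose that $(GD)$ is consistent with finite value. Then bounded subconsistency in the sense of [10] holds if and only if both $(GP)$ and $(GD)$ have optimal solutions.*

**Proof** Under bounded subconsistency, $x(\theta)$ and $(b-Ae)^Ty(\theta)$ are bounded [10, Proposition 3]. So $\Gamma=O(\theta)$ by (9). Theorem 2 allows this only in case (I) with $\sigma=0$.

Conversely, if both programs have optimal solutions, then $x$, $v$ and $\tau_0$ are bounded on the path. So are $y_1$ and, by (5), $z$. The path itself then supplies a bounded sequence with vanishing residuals. Q.E.D.

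**Remark 2** A second path settles the consistency of $(GP)$. Replace $g_0$ by the constant $1$, so that the dual is automatically consistent and every feasible point is optimal. By Proposition 1, this path exists on $(0,1]$ exactly when the constraints are subconsistent. By Theorem 2, its vector $v(\theta)$ is then bounded exactly when they are consistent.

## 6 A path-following algorithm

We follow the path by full Newton steps for the function $\varphi_\theta$ of (8), in the spirit of the infeasible method of Roos [14] for linear programming. Write $\|\delta\|_{x,\theta}^2=\delta^T\nabla^2\varphi_\theta(x)\delta$. The Newton system at $x$ with target $\theta'$ is

$$\theta'\mu^0\big(\nabla^2\varphi_{\theta'}(x)\delta+\nabla\varphi_{\theta'}(x)\big)=A^Ty,\qquad A(x+\delta)=b_{\theta'}. \tag{23}$$

**ALG 1 Infeasible full-step algorithm**

Given a tolerance $\epsilon\in(0,1/2)$, set $x\leftarrow e$ and $\theta\leftarrow1$.

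**While** $\theta>\epsilon$ **do**

1. For $\gamma=1/2,1/4,\dots$, solve (23) with $\theta'=(1-\gamma)\theta$. Accept the first $\gamma$ for which $\|\delta\|_{x,\theta'}\le1/4$.
2. Set $x\leftarrow x+\delta$ and $\theta\leftarrow\theta'$.

**End do**

Take further Newton steps with $\theta'=\theta$ until the direction at the current $x$ satisfies $\|\delta\|_{x,\theta}\le\theta/(2\rho)$. Return this $x$, the multiplier $y$ from (23), and $z=\theta\mu^0X^{-1}(e-X^{-1}\delta)$.

**Theorem 3** *Under (H), ALG 1 terminates in exact arithmetic with a point of $\mathcal N(\theta)$, where $\theta\le\epsilon$. If $(GD)$ has an optimal solution, it solves $O(\ln(1/\epsilon))$ Newton systems, and for small $\epsilon$ its output satisfies*

$$G_k(v)\le\rho\epsilon\ \ (k\ge1),\qquad|G_0(v)-V|\le C\epsilon,\qquad|F(x)+V|\le C\epsilon\ln(1/\epsilon).$$

*The constants depend on the instance. Program $(GP)$ need not be consistent.*

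**Proof** We first recall why $\varphi_\theta$ is self-concordant, a property of the dual barrier that goes back to den Hertog, Jarre, Roos and Terlaky [7]. For a direction $\delta$, put $\omega_i=\delta_i/x_i$, $\bar\omega_0=0$, and $\bar\omega_k=\sum_{[k]}\pi_i\omega_i$ for $k\ge1$. With $k$ denoting the block of $i$,

$$(\nabla^2F\,\delta)_i=\omega_i-\bar\omega_k,\qquad\delta^T\nabla^2F\,\delta=\sum_ix_i(\omega_i-\bar\omega_k)^2. \tag{24}$$

The third derivative of $F$ along $\delta$ is $-\sum x_i(\omega_i-\bar\omega_k)^2(\omega_i+2\bar\omega_k)$. Put $P=\delta^T\nabla^2F\delta/(\theta\mu^0)$ and $Q=\|\omega\|^2$. The third derivative of $\varphi_\theta$ then has absolute value at most $(3P+2Q)\sqrt Q\le2(P+Q)^{3/2}$, as required.

We use two standard consequences [11, Section 4.1].

- If a step has local norm $s<1$, it stays in the domain and changes local norms by a factor of at most $1/(1-s)$. The error in the linearized gradient has dual norm at most $(s/(1-s))^2$ at the new point.
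- If the Newton decrement on an affine set is $s<1$, the minimizer on that set lies within local distance $s/(1-s)$.

The initial point is on the path. By the first fact and (23), every later iterate has decrement at most $1/9$ on $\{Ax=b_\theta\}$. So it lies within local distance $1/8$ of $x(\theta)$.

*The step size.* Let $\hat x$ be dual feasible. We have

$$b_{\theta'}-b_\theta=\gamma A(\hat x-x),\qquad(1-\gamma)\nabla\varphi_{\theta'}=\nabla\varphi_\theta+\gamma\,(X^{-1}e-q^0/\mu^0).$$

Also $X^{-2}\preceq\nabla^2\varphi_\theta\preceq\nabla^2\varphi_{\theta'}\preceq2\nabla^2\varphi_\theta$. The solution of (23) is the sum of the Newton direction in $\ker A$ and the solution of $A\delta=b_{\theta'}-b_\theta$ of least local norm. Therefore

$$\|\delta\|_{x,\theta'}\le\frac{1/9+\gamma\|e-Xq^0/\mu^0\|}{1-\gamma}+\sqrt2\,\gamma\,\|\hat x-x\|_{x,\theta}.$$

Since $x$ is close to $x(\theta)$, the test in Step 1 succeeds whenever $\gamma\le c/\Lambda(\theta)$, where

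$$\Lambda(\theta)=1+\|x(\theta)\|_1+\|\hat x-x(\theta)\|_{x(\theta),\theta}.$$

By the implicit function theorem, $\Lambda$ is continuous on $(0,1]$. The accepted $\gamma$ is thus bounded below while $\theta>\epsilon$, and the loop ends.

*The output.* The last phase converges quadratically and takes $O(1+\ln\ln(2/\epsilon))$ steps. At its end, $z>0$ and $x^Tz\le2n\mu^0\theta$. By (23),

$$A^Ty+z-\nabla F(x)=\theta q^0+\nabla^2F(x)\delta.$$

By (24), each coordinate of the last term is at most $\theta/\rho$ in absolute value. Hence the output lies in $\mathcal N(\theta)$.

*The linear rate.* Now let $\hat x$ be optimal for $(GD)$. It suffices to bound $\Lambda(\theta)$ as $\theta\downarrow0$. Let $(x,y,z)$ be the path point, which has $\|x\|_1=O(1)$ by Theorem 2(I). Put $\zeta_i=\hat x_i/x_i$, $\bar\zeta_0=1$, and $\bar\zeta_k=\sum_{[k]}\pi_i\zeta_i$ for $k\geq1$. Then

$$\Delta:=F(\hat x)-F(x)-\nabla F(x)^T(\hat x-x)=\sum_ix_i\Big(\zeta_i\ln\frac{\zeta_i}{\bar\zeta_k}-\zeta_i+\bar\zeta_k\Big)\ge0 .$$

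By (1), (6) and Theorem 2(I),

$$\Delta+\theta\mu^0\sum_i\zeta_i=F(\hat x)-F(x)+\Gamma+\theta(q^0)^T\hat x=G_0(v)-V+O(\theta)=O(\theta).$$

So $\zeta=O(1)$ and $\Delta=O(\theta)$. Taylor's theorem gives

$$(s-s')^2\le2\max\{s,s'\}\,\big(s\ln(s/s')-s+s'\big).$$

With (24), this yields $(\hat x-x)^T\nabla^2F(x)(\hat x-x)\le C\Delta=O(\theta)$. Hence $\Lambda$ is bounded.

The accepted $\gamma$ is therefore bounded below independently of $\epsilon$. There are $O(\ln(1/\epsilon))$ iterations, each with a bounded number of trials. The error bounds follow from Theorem 2(I). Q.E.D.

The linear rate covers every unconstrained program with consistent dual, because its dual feasible set is compact. Unlike the algorithms of [2], ALG 1 needs neither primal attainment nor a condition measure as input, and it allows constraints. The bounds in [2], on the other hand, have explicit constants.

## 7 Examples

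None of the following programs is boundedly subconsistent.

**Example 1** Minimize $t_1$ subject to $t_1+t_2\le1$ and $t_1^{-1}\le1$. The program is inconsistent but subconsistent, with $V=0$. The vector $x=(1,0,0,1)$ is dual optimal. Here $H=\{h:h_1=0,\ h_2\le-1\}$ and $\sigma=1$. Thus

$$t_1=1+O(\theta),\qquad t_2\asymp\theta,\qquad\Gamma=-\theta L+O(\theta).$$

ALG 1 converges linearly, although the Lagrangian duality gap is infinite.

**Example 2** Minimize $t_2^{-1}$ under the same constraints. Then $\kappa=1$. On the path, both objective values have order $1/\theta$, and $\Gamma\to-1$.

**Example 3** This is a posynomial version of the familiar chain of quadratic inequalities from the error bound literature. For $d\ge1$, minimize $t_d^{-1}$ subject to

$$\frac{t_1+t_1^{-1}}2\le1,\qquad\frac{t_k+t_k^{-1}}{2t_{k-1}}\le1,\quad k=2,\dots,d.$$

The only feasible point is $t=(1,\dots,1)$. The set $K(\varepsilon)$ is given by $\ln\cosh v_1\le\varepsilon$ and $\ln\cosh v_k\le v_{k-1}+\varepsilon$, so the largest $v_d$ has order $\varepsilon^{2^{-d}}$. By (19), $\alpha=2^{-d}$. Since $m=p=d$, the bound on $d$ in case (II) is sharp.

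Adding a term $t_{d+1}$ to the first constraint makes the program inconsistent without changing $\inf_{K(\varepsilon)}G_0$. So both behaviors of $v$ occur in case (II).

## 8 Concluding remarks

For posynomial programs, a consistent dual with finite value is enough for the infeasible central path to deliver optimal subfeasible solutions. Remark 1 shows that the corresponding statement fails for general convex objectives. What separates the two settings is Step 2 of the main proof: the multipliers $v$ grow only logarithmically, so perturbing the dual constraints by $O(\theta)$ has a vanishing effect on the value.

The results have the following limits.

- The duality state is identified by the behavior of the path as $\theta\downarrow0$. We do not give a finite test.
- The constants depend on the instance, so Theorem 3 is not a polynomial bound in the input size. Its linear rate is proved only when the dual has an optimal solution.
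- The neighborhood $\mathcal N(\theta)$ requires $q\ge e/\rho$. The code XGP of [10] does not enforce this condition, and we make no claim about its iterates.

## References

[1] E.D. Andersen and Y. Ye, "On a homogeneous algorithm for the monotone complementarity problem," *Mathematical Programming* 84 (1999) 375–399.

[2] P. Bürgisser, Y. Li, H. Nieuwboer and M. Walter, "Interior-point methods for unconstrained geometric programming and scaling problems," arXiv:2008.12110.

[3] L. van den Dries, *Tame Topology and O-minimal Structures* (Cambridge University Press, 1998).

[4] R.J. Duffin, E.L. Peterson and C. Zener, *Geometric Programming: Theory and Application* (Wiley, 1967).

[5] W. Gochet, K.O. Kortanek and Y. Smeers, "On a classification scheme for geometric programming and complementarity theorems," *Applicable Analysis* 6 (1976) 47–59.

[6] G. Haeser, O. Hinder and Y. Ye, "On the behavior of Lagrange multipliers in convex and non-convex infeasible interior point methods," arXiv:1707.07327.

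[7] D. den Hertog, F. Jarre, C. Roos and T. Terlaky, "A sufficient condition for self-concordance, with application to some classes of structured convex programming problems," *Mathematical Programming* 69 (1995) 75–88.

[8] A.J. Hoffman, "On approximate solutions of systems of linear inequalities," *Journal of Research of the National Bureau of Standards* 49 (1952) 263–265.

[9] M. Karimi and L. Tunçel, "Status determination by interior-point methods for convex optimization problems in domain-driven form," arXiv:1901.07084.

[10] K.O. Kortanek, X. Xu and Y. Ye, "An infeasible interior-point algorithm for solving primal and dual geometric programs," *Mathematical Programming* 76 (1997) 155–181. Statement numbers refer to the version of February 8, 1996.

[11] Yu. Nesterov, *Introductory Lectures on Convex Optimization* (Kluwer, 2004).

[12] V. Nguyen, "Attainment boundaries and escape rates in asymptotically conic optimization," arXiv:2608.10341.

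[13] R.T. Rockafellar, *Convex Analysis* (Princeton University Press, 1970).

[14] C. Roos, "A full-Newton step $O(n)$ infeasible interior-point algorithm for linear optimization," *SIAM Journal on Optimization* 16 (2006) 1110–1136.

[15] S. Sremac, H.J. Woerdeman and H. Wolkowicz, "Error bounds and singularity degree in semidefinite programming," arXiv:1908.04357.

[16] D. Straszak and N.K. Vishnoi, "Maximum entropy distributions: bit complexity and stability," *Proceedings of the Conference on Learning Theory* (2019).

[17] J.F. Sturm, "Error bounds for linear matrix inequalities," *SIAM Journal on Optimization* 10 (2000) 1228–1248.

[18] T. Tsuchiya, B.F. Lourenço, M. Muramatsu and T. Okuno, "A limiting analysis on regularization of singular SDP and its implication to infeasible interior-point algorithms," arXiv:1912.09696.

[19] T. Wang and J.-S. Pang, "Global error bounds for convex quadratic inequality systems," *Optimization* 31 (1994) 1–12.

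[20] A.J. Wilkie, "Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function," *Journal of the American Mathematical Society* 9 (1996) 1051–1094.

[21] M. Yi, G. Li and T.K. Pong, "Error bound for convex inequality systems via error-bound residual functions," arXiv:2612.36997.
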